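\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Viol}{\mathcal{V}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE \bf Near-linear sample complexity of chance-constrained\\ multiple Lyapunov functions with a rate margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many independent samples are needed to learn one quadratic Lyapunov function per node of a constrained switching linear system. With state dimension $n$ and $|V|$ nodes, scenario theory asks for order $n^2|V|/\eta$ samples to bring the probability of violation below $\eta$. We show that the dependence on $n$ becomes nearly linear if the certified rate may be inflated by a fixed factor $1+\varepsilon$. For one-step observations with an arbitrary distribution, $n|V|\min\{n,\varepsilon^{-2}\}/\eta$ samples suffice, up to logarithmic factors, for every solution of the sampled program, whatever its condition number. In the worst case, every method needs this order of samples. When each sample is a whole transition matrix, a new projection procedure uses $n|V|/(\varepsilon^2\eta)$ samples up to logarithmic factors, again without any conditioning assumption. The procedure extends to arbitrary convex constraints on a $d\times d$ matrix $I\preceq P\preceq CI$, to be met within a factor $1+\varepsilon$ in the semidefinite order. There, $d$ replaces $n|V|$ and $C$ enters through $(\log\log C)^3$. These guarantees are chance constraints: a worst-case stability bound for the entire system still requires the usual geometric factor.
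\end{abstract}

\section{\textsc{Introduction}}

Hybrid systems are often available only through a simulator or through measurements. A common way to analyse their stability is to impose the decrease of a Lyapunov function on random samples, and then to bound the probability that it fails on a new one. This is the \emph{scenario approach} \cite{CC,CG}. Its sample size is proportional to the number of decision variables, which for a Lyapunov matrix is quadratic in the state dimension.

Our reference model is the \emph{constrained switching linear system} (\emph{CSLS})
\begin{equation}
x_{t+1}=A_{\sigma(t)}x_t,\qquad x_t\in\mathbb{R}^n,
\end{equation}
whose modes $\sigma(t)$ are read along a path of an automaton with node set $V$ \cite{Phi}. Building on results for arbitrary switching \cite{Ken,Ber,Rub}, Banse, Wang and Jungers \cite{BWJ} fit one quadratic form per node to sampled transitions. Their analysis rests on a support set of $|V|n(n+1)/2$ observations \cite[Proposition~III.2]{BWJ}. The approach has since been extended to noisy data \cite{BWJ2,Vui}, and the recent bound \cite[Theorem~18]{Vui} still counts $n(n+1)/2$ variables.

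We ask whether this quadratic count is intrinsic. It is, if the rate found on the sample has to be certified exactly. It is not, if that rate may be multiplied by $1+\varepsilon$. Write $d=n|V|$, let $\eta$ be the admissible probability of violation, and let $\tilde O$ hide logarithms of $d$, $1/\varepsilon$ and $1/\eta$. For i.i.d.\ samples and a fixed confidence level, we prove the following.
\begin{itemize}
\item With $\tilde O(d\min\{n,\varepsilon^{-2}\}/\eta)$ one-step observations, \emph{every} solution of the program of \cite{BWJ} is valid at the inflated rate outside a set of probability $\eta$ (Theorem~\ref{thm:obs}). The distribution, the dynamics and the condition number of the solution are arbitrary.
\item With $\tilde O(d/(\varepsilon^2\eta))$ sampled transition matrices, a suitably constructed solution satisfies the full matrix inequality of a new matrix, at the inflated rate, with probability $1-\eta$ (Theorem~\ref{thm:lmi}). No bound on norms or condition numbers is needed. The construction also handles arbitrary convex constraints on $I\preceq P\preceq CI$, up to a factor $1+\varepsilon$ in the semidefinite order, with $O((\log\log C)^3)$ times as many samples (Corollary~\ref{cor:convex}).
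\item For small $\varepsilon$ and $\eta$ and confidence above $6/7$, every method needs $\Omega(d\min\{n,\varepsilon^{-2}\}/\eta)$ observations, or $\Omega(d\min\{n,\varepsilon^{-1}\}/\eta)$ matrices, in the worst case (Theorem~\ref{thm:lower}).
\end{itemize}

Two known routes avoid counting variables. A posteriori scenario bounds \cite{WJ} use the number of support constraints actually found. They cannot help in the worst case, by our lower bound with $\varepsilon=0$. Gradient iterations for Lyapunov inequalities \cite{LT} and margin bounds in learning theory \cite{Bar,Aar} use a margin measured in a fixed norm. A margin on the rate is relative to the unknown Lyapunov matrix, and converting it costs a power of the condition number. That number can be exponential in $n$ (Example~\ref{ex:shift}), so that even a logarithmic dependence on it would bring back the quadratic count. Removing this dependence is the main difficulty.

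We use several established tools: spectral sparsification \cite{BSS,SHS}, log-determinant projections \cite{KSD}, sparse descriptions of extremal ellipsoids (see \cite{KY}), and sample compression \cite{FW}, whose link with the scenario approach is developed in \cite{MPL}. The steps that remove or weaken the dependence on conditioning are Lemma~\ref{lem:surrogate}, the halving argument based on Lemma~\ref{lem:halve}, and Lemma~\ref{lem:cap}.

\textbf{Outline.} Section~\ref{setting} defines the sampled program and recalls two tools. Section~\ref{main} first treats deterministic support sets, then the two probabilistic guarantees, and finally the lower bound. Section~\ref{examples} gives examples.

\section{\textsc{Problem setting}}
\label{setting}

Throughout, $c$ denotes a positive absolute constant whose value may change between statements.

\subsection{Multiple quadratic Lyapunov functions}

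An \emph{automaton} $\mathbf{G}(V,E)$ is a finite, strongly connected, directed graph whose edges $(u,v,\sigma)$ carry the labels of matrices $A_\sigma$. For a path $w$, let $A_w$ be the product of its matrices, the last one on the left. For $E'\subseteq E$, set
\begin{equation}
\rho(E')=\limsup_{t\to\infty}\ \max_{w}\|A_w\|^{1/t},
\end{equation}
where $w$ ranges over the paths of length $t$ in $E'$, and an empty maximum is zero. The number $\rho(E)$ is the \emph{constrained joint spectral radius} (\emph{CJSR}). The CSLS is asymptotically stable exactly when $\rho(E)<1$ (see \cite{Phi}). If matrices $P_u\succ0$ satisfy
\begin{equation}
\label{lmi}
A_\sigma^TP_vA_\sigma\preceq\gamma^2P_u
\end{equation}
for every $(u,v,\sigma)\in E'$, then $\rho(E')\le\gamma$. We call $\gamma$ the \emph{rate}.

\subsection{The sampled program}

Let $\Sym$ be the space of real symmetric block-diagonal matrices with prescribed block sizes, each at most $n$, and total size $d$. Write $\ip{F}{P}=\tr(FP)$. For a CSLS, the matrices $P_u$ are the blocks of one matrix $P\in\Sym$, and $d=n|V|$.

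\begin{defn}
A \emph{scenario} $\xi$ is a set of pairs $(F,H)$ of positive semidefinite matrices in $\Sym$. For a family $\omega$ of scenarios, $\K(\omega,\gamma)$ is the set of positive definite $P\in\Sym$ such that
\begin{equation}
\ip{F}{P}\le\gamma^2\ip{H}{P}\quad\text{for all }(F,H)\in\xi,\ \xi\in\omega .
\end{equation}
\end{defn}

The set $\K(\omega,\gamma)$ is a convex cone, closed in the positive definite cone, and it grows with $\gamma$. Two kinds of scenarios are of particular interest.
\begin{itemize}
\item An \emph{observation} $((x,u),(y,v))$ is the single pair with $F=yy^T$ in block $v$ and $H=xx^T$ in block $u$. It imposes $y^TP_vy\le\gamma^2x^TP_ux$.
\item An \emph{edge scenario} $(u,v,A)$ consists of the pairs of all observations $((x,u),(Ax,v))$, $x\in\mathbb{R}^n$. It imposes $A^TP_vA\preceq\gamma^2P_u$.
\end{itemize}

Fix $C\in[1,\infty]$. The \emph{sampled program} has value
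\begin{equation}
\label{program}
\gamma^*(\omega)=\inf\{\gamma\ge0:\exists P\in\K(\omega,\gamma),\ I\preceq P\preceq CI\},
\end{equation}
where the upper bound is absent if $C=\infty$. For observations and finite $C$, this is the program of \cite{BWJ}.

The sample $\omega_N=(\xi_1,\dots,\xi_N)$ consists of independent scenarios with a common unknown law $\mathbb{P}$. The \emph{probability of violation} is
\begin{equation}
\Viol(P,\gamma)=\mathbb{P}[\xi:P\notin\K(\xi,\gamma)].
\end{equation}
The support of $\mathbb{P}$ may be infinite and unbounded. As is customary in scenario theory, all events considered are assumed measurable. Our problem is to obtain, with confidence $\beta$, a pair $(P,\gamma)$ with $\gamma\le(1+\varepsilon)\gamma^*(\omega_N)$ and $\Viol(P,\gamma)\le\eta$.

\subsection{Sparsification and projections}

The following result is due to Batson, Spielman and Srivastava \cite{BSS} for rank one, and to de Carli Silva, Harvey and Sato \cite{SHS} for arbitrary rank.

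\begin{lem}[\cite{BSS,SHS}]
\label{lem:sparse}
Let $B_1,\dots,B_M$ be positive semidefinite matrices of size at most $2d$, and let $\delta\in(0,1]$. There are weights $w_j\ge0$, of which at most $k(\delta):=\lceil cd/\delta^2\rceil$ are nonzero, such that
\begin{equation*}
\textstyle\sum_jB_j\preceq\sum_jw_jB_j\preceq(1+\delta)\sum_jB_j.
\end{equation*}
\end{lem}

Let $(F,H)=\sum_j\lambda_j(F_j,H_j)$ be a finite nonnegative combination of pairs. The lemma, applied to $B_j=\lambda_j(F_j\oplus H_j)$, gives a nonnegative combination $(F',H')$ of at most $k(\delta)$ of these pairs with
\begin{equation}
\label{pairs}
F'\succeq F,\qquad H'\preceq e^{\delta}H.
\end{equation}

For positive definite $X,Z\in\Sym$, the \emph{log-determinant divergence} is
\begin{equation*}
D(X\|Z)=\tr(Z^{-1}X)-\ln\det(Z^{-1}X)-d\ \ge0 .
\end{equation*}
As a function of $X$, it is strictly convex, has compact sublevel sets, and has gradient $Z^{-1}-X^{-1}$. It therefore has a unique minimizer on every nonempty, convex, relatively closed subset of the positive definite cone. We call this minimizer the \emph{projection} of $Z$ onto the set. The next two facts are standard (see \cite{KSD}).

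\begin{lem}
\label{lem:div}
(i) If $Z'$ is the projection of $Z$ onto a set containing $X$, then
$D(X\|Z')\le D(X\|Z)-D(Z'\|Z)$.

(ii) If $a\in(0,1]$ and $D(X\|Z)<a^2/3$, then $e^{-a}Z\preceq X\preceq e^aZ$.
\end{lem}
\begin{proof}
In (i), the right side minus the left side equals $\ip{Z^{-1}-Z'^{-1}}{X-Z'}$, which is nonnegative by optimality of $Z'$. In (ii), an eigenvalue $e^t$ of $Z^{-1}X$ contributes $e^t-1-t\ge0$ to the divergence. If $|t|\ge a$, this is at least $e^{-a}-1+a\ge a^2/3$.
\end{proof}

\section{\textsc{Main results}}
\label{main}

\subsection{Deterministic support sets}

We begin with an approximate counterpart of \cite[Proposition~III.2]{BWJ}, of size linear in $d$. It follows by sparsifying a dual certificate.

\begin{prop}
\label{prop:support}
Suppose that $C$ is finite or that $\omega$ is finite, and that $0<\gamma^*(\omega)<\infty$. For $\delta\in(0,1]$, there is $\omega'\subseteq\omega$ with at most $k(\delta)$ scenarios and $\gamma^*(\omega')\ge e^{-\delta}\gamma^*(\omega)$.
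\end{prop}
\begin{proof}
Let $C$ be finite and $\gamma=e^{-\delta/2}\gamma^*(\omega)$. No point of the compact set $\mathcal{B}=\{P\in\Sym:I\preceq P\preceq CI\}$ satisfies all constraints at rate $\gamma$. Hence finitely many pairs already exclude every point of $\mathcal{B}$. By the minimax theorem, a convex combination $(F,H)$ of them satisfies $\ip{F}{P}>\gamma^2\ip{H}{P}$ on $\mathcal{B}$. By \eqref{pairs}, $\ip{F'}{P}>e^{-\delta}\gamma^2\ip{H'}{P}$ on $\mathcal{B}$. The scenarios that supply $(F',H')$ are thus infeasible at rate $e^{-\delta/2}\gamma=e^{-\delta}\gamma^*(\omega)$.

If $C=\infty$ and $\omega$ is finite, apply this with finite bounds tending to infinity. One subfamily $\omega'$ occurs infinitely often, and the values for $\omega$ and $\omega'$ decrease to their values for $C=\infty$.
\end{proof}

A similar statement holds for the CJSR itself.

\begin{cor}
For every CSLS and $\varepsilon\in(0,1]$, there is a set $E'$ of at most $c\,n|V|\ln(2n)/\varepsilon$ edges with $\rho(E)\le(1+\varepsilon)\rho(E')$.
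\end{cor}
\begin{proof}
Assume $\rho(E)>0$, take $C=\infty$, and put $t=\lceil\ln(e\sqrt n)/\ln(1+\varepsilon)\rceil$. Let $\omega$ contain $(u,v,A_w)$ for every path $w$ of length $t$ from $u$ to $v$. Then $\gamma^*(\omega)\ge\rho(E)^t$. Take $\omega'$ from Proposition~\ref{prop:support} with $\delta=1$. Choose one path for each of its scenarios, and let $E'$ be the set of their edges, so that $|E'|\le t\,k(1)$.

For $\mu>\rho(E')$, define norms $|x|_u=\sup_w\mu^{-|w|}\|A_wx\|$, over the paths in $E'$ that start at $u$, including the empty path. Every edge of $E'$ expands these norms by at most $\mu$. By John's theorem, each norm is within a factor $\sqrt n$ of a quadratic norm. Hence $\rho(E)^t/e\le\gamma^*(\omega')\le\sqrt n\,\mu^t$. Let $\mu$ decrease to $\rho(E')$.
\end{proof}

\begin{rem}
For one node, \cite[Theorem~5]{Bre} gives a different kind of witness, namely a single product of length $O(n^3\ln(2n)/\varepsilon)$.
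\end{rem}

Proposition~\ref{prop:support} preserves the optimal \emph{value}. A \emph{solution} for $\omega'$ may still violate the other constraints by any amount, so a probabilistic guarantee needs further arguments.

\subsection{Probabilistic guarantee for observations}

The next lemma shows that, on finitely many test matrices, every positive definite matrix can be imitated in relative error by one with few parameters.

\begin{lem}
\label{lem:surrogate}
Let $M_0=I,M_1,\dots,M_J\in\Sym$ be positive semidefinite, let $P\in\Sym$ be positive definite, and let $a\in(0,1]$. There is $Z\succ0$ such that
\begin{equation}
\label{imitate}
e^{-a}\ip{M_j}{P}\le\ip{M_j}{Z}\le e^a\ip{M_j}{P}\quad\text{for all }j,
\end{equation}
and $Z^{-1}$ is a real linear combination of at most $\ell(a):=\lceil c\,d\,a^{-2}\ln(2/a)\rceil$ of the $M_j$.
\end{lem}
\begin{proof}
Discard the zero matrices and rescale the others so that $\ip{M_j}{P}=1$. Let $Y\succ0$ maximize $\ln\det Y$ over $\Sym$ subject to $\ip{M_j}{Y}\le1$ for all $j$. The maximum exists because of $M_0$. The optimality conditions give
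\begin{equation*}
\textstyle Y^{-1}=\sum_j\lambda_jM_j,\qquad\lambda_j\ge0,\qquad\sum_j\lambda_j=d,
\end{equation*}
the last identity by complementary slackness. By Lemma~\ref{lem:sparse}, some combination $Z_0^{-1}$ of at most $k(1)$ of the $M_j$ satisfies $Y^{-1}\preceq Z_0^{-1}\preceq2Y^{-1}$. Thus $\ip{M_j}{Z_0}\le1$ and $\ip{Z_0^{-1}}{P}\le2d$.

Set $P'=P+\frac a2Z_0$. Then $1\le\ip{M_j}{P'}\le e^{a/2}$. The matrix $Z_0^{-1}P'$ has trace at most $3d$ and eigenvalues at least $a/2$, so
\begin{equation*}
D(P'\|Z_0)\le d\,(2+\ln(2/a)).
\end{equation*}

Start from $Z=Z_0$. While some ratio $\ip{M_j}{Z}/\ip{M_j}{P'}$ lies outside $[e^{-a/2},e^{a/2}]$, replace $Z$ by its projection $Z'$ onto $\{X\succ0:\ip{M_j}{X}=\ip{M_j}{P'}\}$. By the Lagrange condition, $Z'^{-1}-Z^{-1}$ is a multiple of $M_j$. By Lemma~\ref{lem:div}(ii), $D(Z'\|Z)\ge a^2/12$. By Lemma~\ref{lem:div}(i), $D(P'\|Z)$ decreases by at least this amount. The process therefore stops after at most $12d(2+\ln(2/a))/a^2$ steps, and then \eqref{imitate} holds.
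\end{proof}

\begin{thm}
\label{thm:obs}
Suppose that each scenario is a single pair, as is the case for observations. Let $\varepsilon\in(0,1]$ and $\beta\in(0,1)$, and put
\begin{equation}
\label{eta}
\begin{aligned}
h&=d\min\{n,\ \varepsilon^{-2}\ln(2/\varepsilon)\},\\
\eta&=\frac cN\Big(h\ln(2N)+\ln\frac1{1-\beta}\Big).
\end{aligned}
\end{equation}
With probability at least $\beta$, every $\gamma\ge0$ and every $P\in\K(\omega_N,\gamma)$ satisfy
\begin{equation*}
\Viol(P,(1+\varepsilon)\gamma)\le\eta .
\end{equation*}
\end{thm}
\begin{proof}
We may assume $\eta<1$. For $c$ large, this gives $N\ge ch\ln2\ge d$, and we also have $\eta N\ge8$. We combine Lemma~\ref{lem:surrogate} with the double-sample argument of \cite{BEHW}.

Draw $N$ further independent scenarios, and write $(F_i,H_i)$, $i\le2N$, for all the pairs. Suppose that the conclusion fails on the first half for some $(P,\gamma)$. By Chebyshev's inequality, with conditional probability at least $1/2$, at least $\eta N/2$ pairs of the second half are violated by $P$ at rate $(1+\varepsilon)\gamma$.

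On this event, apply Lemma~\ref{lem:surrogate} to $P$ and to the matrices $I,F_i,H_i$, with $e^{2a}=1+\varepsilon$. Put $g=(1+\varepsilon)\gamma^2$. By \eqref{imitate}, the set
\begin{equation}
\label{pattern}
\{i\le2N:\ip{F_i-gH_i}{Z}>0\}
\end{equation}
contains no index of the first half and at least $\eta N/2$ indices of the second half.

We count the sets that can occur. We use Warren's bound in the form of \cite{GJ}: $M$ real polynomials of degree at most $q$ in $p\le M$ variables take at most $(8eqM/p)^p$ sign vectors in $\{-,0,+\}^M$.

Suppose first that the second term attains the minimum in \eqref{eta}, and let $\ell=\ell(a)=O(h)$. There are at most $(4N+1)^\ell$ choices of the matrices that appear in $Z^{-1}$. Fix one choice. In \eqref{pattern} we may replace $Z$ by the adjugate of $Z^{-1}$, which is a positive multiple of $Z$. We obtain $2N$ polynomials of degree at most $d$ in $g$ and the $\ell$ coefficients. Thus \eqref{pattern} belongs to a family $\mathcal{F}$ with
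\begin{equation*}
|\mathcal{F}|\le(4N+1)^\ell(16edN)^{\ell+1}.
\end{equation*}
If the first term attains the minimum, use $Z=P$ instead. Then \eqref{pattern} is defined by polynomials of degree two in at most $dn+1$ variables. In both cases $\ln|\mathcal{F}|=O(h\ln(2N))$, and $\mathcal{F}$ depends only on the $2N$ pairs, not on their division into halves.

Exchange pairs $i$ and $N+i$ with probability $1/2$, independently for each $i$. This preserves the law of the sample. A fixed member of $\mathcal{F}$ with at least $\eta N/2$ elements then avoids the first half with probability at most $2^{-\eta N/2}$. The conclusion therefore fails with probability at most $2\max|\mathcal{F}|\,2^{-\eta N/2}$, which is at most $1-\beta$ for $c$ large.
\end{proof}

Under the sampling law of \cite{BWJ}, the geometric argument of \cite[Theorem~15]{Ken} turns this into a bound on the CJSR. For $n\ge2$ and $\theta\in(0,1/2)$, let $\zeta(\theta)\in(0,1)$ be such that the cap $\{x:x_1>\zeta(\theta)\}$ has uniform measure $\theta$ on the unit sphere. Put $\chi(P)=\max_u\sqrt{\det P_u/\lambda_{\min}(P_u)^n}$.

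\begin{cor}
\label{cor:cjsr}
Sample observations of a CSLS with $n\ge2$ by drawing $x$ uniformly on the unit sphere and, independently, an edge uniformly in $E$. Let $\eta$ be as in \eqref{eta}. With probability at least $\beta$, every $\gamma\ge0$ and $P\in\K(\omega_N,\gamma)$ with $\chi(P)|E|\eta<1$ satisfy
\begin{equation*}
\rho(E)\le\frac{(1+\varepsilon)\gamma}{\zeta(\chi(P)|E|\eta/2)} .
\end{equation*}
\end{cor}
\begin{proof}
Let $\gamma'=(1+\varepsilon)\gamma$ and $\|x\|_u^2=x^TP_ux$. Fix an edge $(u,v,\sigma)$. Let $g$ be the norm of $A_\sigma$ from $\|\cdot\|_u$ to $\|\cdot\|_v$, attained at $z$ with $\|z\|_u=1$. The singular value decomposition gives $\|A_\sigma x\|_v\ge g|z^TP_ux|$.

Suppose $g>\gamma'$. Every unit vector $x$ with $|z^TP_ux|>(\gamma'/g)\|x\|_u$ then violates the rate $\gamma'$. On the event of Theorem~\ref{thm:obs}, these vectors have measure at most $|E|\eta$. The map $x\mapsto P_u^{1/2}x/\|x\|_u$ sends them onto two opposite caps with threshold $\gamma'/g$. Its Jacobian on the sphere is $\sqrt{\det P_u}/\|x\|_u^n\le\chi(P)$. Hence $g\le\gamma'/\zeta(\chi(P)|E|\eta/2)$. This also holds if $g\le\gamma'$, and \eqref{lmi} concludes.
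\end{proof}

\begin{rem}
A cap with a fixed threshold has measure exponentially small in $n$. Corollary~\ref{cor:cjsr} improves the statistical part of the scenario bound and leaves this geometric cost unchanged.
\end{rem}

\subsection{Probabilistic guarantee for matrix inequalities}

An edge scenario contains a continuum of pairs. Naming one of them takes $n$ real parameters, so the preceding count would again be quadratic. We therefore construct a solution that can be recomputed from a few scenarios, without naming any pair.

For a finite family $\omega$ with $\K(\omega,\gamma)\ne\emptyset$, define the potential
\begin{equation}
\Phi(Z,\gamma)=\min_{X\in\K(\omega,\gamma)}D(X\|Z).
\end{equation}
The next lemma implies that $\Phi$ can always be halved, either by raising the rate slightly or by projecting onto a few scenarios.

\begin{lem}
\label{lem:halve}
Let $\omega$ be finite, $\gamma>0$, $\K(\omega,\gamma)\ne\emptyset$, $Z\succ0$ and $\delta\in(0,1]$. There is $\omega'\subseteq\omega$ with at most $k(\delta)$ scenarios such that the projection $Z'$ of $Z$ onto $\K(\omega',\gamma)$ satisfies
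\begin{equation}
\label{halve}
\Phi(Z',\gamma)\le\Phi(Z,\gamma)-\Phi(Z,e^\delta\gamma).
\end{equation}
\end{lem}
\begin{proof}
Put $\gamma'=e^\delta\gamma$. Discard the zero pair, normalize the other pairs by $\tr F+\tr H=1$, and replace each scenario by its closure. This changes none of the sets $\K$. If no pair remains, there is nothing to prove. Otherwise, the pairs form a compact set, and
\begin{equation*}
g(X)=\max_{(F,H)}\ip{F-\gamma'^2H}{X}
\end{equation*}
is a finite convex function with $\K(\omega,\gamma')=\{X\succ0:g(X)\le0\}$.

Take $P\in\K(\omega,\gamma)$. No pair has $H=0$, since $\ip{F}{P}\le0$ would then force $F=0$. Hence $g(P)<0$, and Slater's condition holds. At any point, the subdifferential of $g$ is the convex hull of the active matrices $F-\gamma'^2H$. The optimality conditions for $\Phi(Z,\gamma')$ therefore give a finite nonnegative combination $(F,H)$ of pairs such that
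\begin{equation}
\label{lagr}
D(X\|Z)+\ip{F-\gamma'^2H}{X}\ge\Phi(Z,\gamma')
\end{equation}
for all positive definite $X\in\Sym$.

Take $(F',H')$ from \eqref{pairs}, and let $\omega'$ consist of scenarios that supply its pairs. Since $Z'\in\K(\omega',\gamma)$,
\begin{equation*}
\ip{F}{Z'}\le\ip{F'}{Z'}\le\gamma^2\ip{H'}{Z'}\le\gamma'^2\ip{H}{Z'}.
\end{equation*}
Thus \eqref{lagr} gives $D(Z'\|Z)\ge\Phi(Z,\gamma')$. The minimizer that defines $\Phi(Z,\gamma)$ belongs to $\K(\omega',\gamma)$. Applying Lemma~\ref{lem:div}(i) to it proves \eqref{halve}.
\end{proof}

For edge scenarios, the right side of \eqref{halve} can be bounded even when both of its terms are arbitrarily large. This comes from the following lemma, proved in the Appendix.

\begin{lem}
\label{lem:cap}
Let $\omega$ be a family of edge scenarios and $\mu>0$. Suppose that $\K(\omega,\mu)\ne\emptyset$ and $X\in\K(\omega,2\mu)$. For every $b\in(0,1]$, there is $X'\in\K(\omega,(1+b)\mu)$ with
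\begin{equation*}
(2d/b)^{-2d}X\preceq X'\preceq X .
\end{equation*}
\end{lem}

\begin{thm}
\label{thm:lmi}
Let $\varepsilon\in(0,1]$ and $\beta\in(0,1)$. Consider either of the following settings:
\begin{itemize}
\item[(a)] arbitrary scenarios, $C<\infty$, and $L=\ln(3+\ln C)$;
\item[(b)] edge scenarios, any $C\in[1,\infty]$, and $L=\ln(2d/\varepsilon)$.
\end{itemize}
There is a procedure that, whenever $0<\gamma^*(\omega_N)<\infty$, returns $\hat\gamma\le(1+\varepsilon)\gamma^*(\omega_N)$ and $\hat P\in\K(\omega_N,\hat\gamma)$. For every law $\mathbb{P}$, the probability that it returns a pair violating
\begin{equation}
\label{etalmi}
\Viol(\hat P,\hat\gamma)\le\frac cN\Big(\frac{dL^3}{\varepsilon^2}\ln(2N)+\ln\frac1{1-\beta}\Big)
\end{equation}
is at most $1-\beta$.
\end{thm}
\begin{proof}
Put $a=\frac14\ln(1+\varepsilon)$, $\omega=\omega_N$ and $\gamma^*=\gamma^*(\omega)$. The procedure has four steps.

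\emph{Step 1: the rate.} By Proposition~\ref{prop:support}, choose $\omega_0\subseteq\omega$ of size at most $k(a)$ with $\gamma^*(\omega_0)\ge e^{-a}\gamma^*$. Set $\gamma=e^{2a}\gamma^*(\omega_0)$. Then
\begin{equation*}
e^a\gamma^*\le\gamma\le e^{2a}\gamma^* .
\end{equation*}

\emph{Step 2: the starting point.} We find $Z$ with $\Phi(Z,\gamma)\le d\Lambda$, where $\Lambda$ does not depend on the sample.

In setting (a), take $Z=I$. Some $P\in\K(\omega,\gamma)$ satisfies $I\preceq P\preceq CI$, and $D(P/C\|I)\le d\ln C$. So $\Lambda=\ln C$ is admissible.

In setting (b), let $X$ be the projection of $I$ onto $\K(\omega,e^a\gamma)$. Put $\mu=e^{-a/2}\gamma$. Then $\mu>\gamma^*$ and $e^a\gamma\le2\mu$. Lemma~\ref{lem:cap} with $b=a/2$ gives $X'\in\K(\omega,\gamma)$ with $e^{-\Lambda}X\preceq X'\preceq X$, where $\Lambda=2d\ln(4d/a)$. Hence
\begin{align*}
\Phi(I,\gamma)\le D(X'\|I)&\le D(X\|I)+d\Lambda\\
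&=\Phi(I,e^a\gamma)+d\Lambda .
\end{align*}
Let $Z$ be the projection of $I$ given by Lemma~\ref{lem:halve} with $\delta=a$. It uses at most $k(a)$ scenarios and satisfies $\Phi(Z,\gamma)\le d\Lambda$.

\emph{Step 3: halving.} Put $r=\lceil\log_2(2+\Lambda)\rceil=O(L)$ and $\delta=a/r$. Repeat the following $r$ times.
\begin{itemize}
\item If $\Phi(Z,e^\delta\gamma)\le\frac12\Phi(Z,\gamma)$, replace $\gamma$ by $e^\delta\gamma$.
\item Otherwise, replace $Z$ by the projection $Z'$ of Lemma~\ref{lem:halve}.
\end{itemize}
By \eqref{halve}, both branches at least halve the potential. At the end, $\Phi(Z,\gamma)\le d$ and $\gamma\le e^{3a}\gamma^*$.

\emph{Step 4: single corrections.} While $Z\notin\K(\xi,e^a\gamma)$ for some $\xi\in\omega$, replace $Z$ by its projection $Z'$ onto $\K(\xi,\gamma)$. We have $D(Z'\|Z)\ge a^2/3$. Otherwise, Lemma~\ref{lem:div}(ii) would give, for all $(F,H)\in\xi$,
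\begin{equation*}
\ip{F}{Z}\le e^a\ip{F}{Z'}\le e^a\gamma^2\ip{H}{Z'}\le e^{2a}\gamma^2\ip{H}{Z},
\end{equation*}
contrary to the choice of $\xi$. By Lemma~\ref{lem:div}(i), each correction lowers $\Phi(Z,\gamma)$ by at least $a^2/3$. There are thus at most $3d/a^2$ corrections. Return $\hat P=Z$ and $\hat\gamma=e^a\gamma\le(1+\varepsilon)\gamma^*$.

\emph{The probability bound.} The output can be recomputed from the scenarios selected in Steps 1--4, in their order of use, and from the $r$ bits that record the branches in Step~3. Indeed, one only has to evaluate $\gamma^*(\omega_0)$ and repeat the projections and the updates of $\gamma$. The rest of the sample serves only to make the selections.

Reserve a fixed number of slots for each selection, and fill unused slots with the index $0$. A \emph{transcript} then consists of $r$ bits and of
\begin{equation*}
\kappa=2k(a)+r\,k(a/r)+\lceil3d/a^2\rceil=O(dL^3/\varepsilon^2)
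\end{equation*}
indices in $\{0,\dots,N\}$. Let $\eta$ be the right side of \eqref{etalmi}. We may assume $\eta<1$, so that $N\ge2\kappa$ for $c$ large.

Fix a transcript and condition on the scenarios that it names. If its recomputation is well defined, this fixes a pair $(P,\gamma)$. At least $N-\kappa$ other scenarios are independent of that pair. If $\Viol(P,\gamma)>\eta$, the pair satisfies all of them with probability at most $e^{-\eta N/2}$. The actual output satisfies the whole sample. A union bound over the transcripts therefore bounds the probability of failure by
\begin{equation*}
2^r(N+1)^\kappa e^{-\eta N/2},
\end{equation*}
which is at most $1-\beta$ for $c$ large.
\end{proof}

\begin{rem}
In setting (b), the edges that satisfy \eqref{lmi} for $(\hat P,\hat\gamma)$ have probability at least $1-\eta$, with confidence $\beta$. The rate $\hat\gamma$ is valid for every initial state and every path made of these edges.
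\end{rem}

Setting (a) covers all convex constraints, when accuracy is measured in the semidefinite order.

\begin{cor}
\label{cor:convex}
Let $C<\infty$, $\varepsilon\in(0,1]$ and $\beta\in(0,1)$. Let $\mathcal{C}$ be a random nonempty closed convex subset of $\{P\in\Sym:I\preceq P\preceq CI\}$. Call $P$ \emph{close to} $\mathcal{C}$ if some $Y\in\mathcal{C}$ satisfies
\begin{equation*}
(1+\varepsilon)^{-1}Y\preceq P\preceq(1+\varepsilon)Y .
\end{equation*}
There is a procedure that returns a matrix $\hat P$ whenever $N$ independent copies of $\mathcal{C}$ have a common point. Except on an event of probability at most $1-\beta$, the probability that the returned matrix is not close to a new copy is at most the right side of \eqref{etalmi}, with $L=\ln(3+\ln C)$.
\end{cor}
\begin{proof}
Add a block of size one. To $\mathcal{C}$, associate the closed convex cone $\mathcal{W}=\{t(Y\oplus1):t\ge0,\ Y\in\mathcal{C}\}$. Let $\xi$ consist of all pairs $(F,H)$ with $\ip{F-H}{W}\le0$ on $\mathcal{W}$. It contains $(I,I)$. Hence $\gamma^*(\omega_N)=1$ when the sampled sets have a common point. Apply Theorem~\ref{thm:lmi}(a) with $\varepsilon/3$, and rescale its output to the form $X=\hat P\oplus1$. With $g=1+\varepsilon$, we have $\hat\gamma^2\le g$.

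It remains to show that $X\in\K(\xi,\sqrt g)$ implies that $\hat P$ is close to $\mathcal{C}$. The function
\begin{equation*}
f(W)=\min\{\lambda_{\min}(W-X),\ \lambda_{\min}(gX-W)\}
\end{equation*}
attains its maximum on $\mathcal{W}$, since it tends to $-\infty$ at infinity. It equals the minimum of $\ip{F}{W-X}+\ip{H}{gX-W}$ over the compact convex set of positive semidefinite pairs with $\tr F+\tr H=1$.

If the maximum were negative, the minimax theorem would give one such pair with $\ip{F-H}{W}<\ip{F-gH}{X}$ for all $W\in\mathcal{W}$. Since $\mathcal{W}$ is a cone, this pair belongs to $\xi$. Taking $W=0$ then contradicts $X\in\K(\xi,\sqrt g)$.

Thus $X\preceq t(Y\oplus1)\preceq gX$ for some $Y\in\mathcal{C}$ and $t\ge0$. The last block gives $1\le t\le g$. Therefore $\hat P\preceq gY$ and $Y\preceq g\hat P$.
\end{proof}

A prescribed bound on a continuous convex cost can be included in the sets $\mathcal{C}$, as long as they remain nonempty.

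\subsection{Lower bound on the number of samples}

\begin{thm}
\label{thm:lower}
Let $n\ge2$, $\varepsilon\in[0,1/4]$ and $\eta\in(0,1/8]$, with the convention $1/0=\infty$. Put $\alpha=2$ for observations and $\alpha=1$ for edge scenarios. Suppose that
\begin{equation*}
N\le c\,n|V|\min\{n,\varepsilon^{-\alpha}\}/\eta .
\end{equation*}
For every, possibly randomized, rule $\omega_N\mapsto\hat P\succ0$, there are a CSLS on $V$ and a law on its observations, respectively its edges, such that:
\begin{itemize}
\item some $P$ with $I\preceq P\preceq3n^2I$ satisfies \eqref{lmi} on every edge with $\gamma=1$;
\item $\Viol(\hat P,1+\varepsilon)>\eta$ with probability at least $1/7$.
\end{itemize}
\end{thm}
\begin{proof}
We first work at one node. We choose a set of coordinate pairs $(i,j)$, called \emph{tests}, each with a sign $s_{ij}\in\{-1,1\}$. Put
\begin{equation*}
p=(e_i+s_{ij}e_j)/\sqrt2,\qquad q=(e_i-s_{ij}e_j)/\sqrt2 .
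\end{equation*}
Changing the sign exchanges $p$ and $q$. Each test gives a scenario on a self-loop that depends only on its own sign. We arrange two properties. For any choice of signs, one matrix $P$ certifies rate $1$ for all the loops. For any test, no positive definite matrix satisfies the scenarios of both signs at rate $1+\varepsilon$.

\emph{Observations.} Let $m=\min\{\lfloor n/2\rfloor,\lfloor1/(2\varepsilon^2)\rfloor\}$ and $\theta=1/\sqrt{2m}\ge\varepsilon$. The tests are the $m(n-m)$ pairs with $i\le m<j$. Let $S=(s_{ij})$ and
\begin{equation*}
P=B^TB,\qquad B=\begin{pmatrix}I&\theta S\\0&I/\sqrt2\end{pmatrix}.
\end{equation*}
Then $P$ has unit diagonal, and $P_{ij}=\theta s_{ij}$ on the tests. So $p^TPp=1+\theta$ and $q^TPq=1-\theta$. Moreover $\tr P=n$ and $\tr P^{-1}=m+3(n-m)$, so the condition number of $P$ is at most $3n^2$.

The scenario is the observation $x=p$, $y=gq$, where $g^2=(1+\theta)/(1-\theta)>(1+\varepsilon)^2$. It is produced by the mode $gqp^TP/(1+\theta)$, whose $P$-norm is one. If one matrix satisfies the scenarios of both signs at rate $\gamma$, multiplying the two inequalities gives $\gamma\ge g$.

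\emph{Edge scenarios.} Let $m=\min\{\lfloor n/2\rfloor,\lfloor1/(4\varepsilon)\rfloor\}$ and $\theta=1/(2m)\ge2\varepsilon$. The tests are the edges of $\lfloor n/(2m)\rfloor$ disjoint complete bipartite graphs with $m$ coordinates on each side. Let
\begin{equation*}
\textstyle P=I+Q,\qquad Q=\theta\sum_{(i,j)}s_{ij}(e_ie_j^T+e_je_i^T).
\end{equation*}
Then $\|Q\|\le\theta m=1/2$, so the condition number of $P$ is at most $3$. Also $q^TPq=1-\theta$, $p^TQp=\theta$ and $\|Qp\|^2=\theta^2m=\theta/2$. The identity $P^{-1}=I-Q+QP^{-1}Q$ gives $p^TP^{-1}p\le1$.

The scenario has matrix $gqp^T$, where $g=(1-\theta)^{-1/2}>1+\varepsilon$. Its squared $P$-norm is $g^2(q^TPq)(p^TP^{-1}p)\le1$. The product of the matrices of the two signs has eigenvalue $g^2$, so they have no common rate below $g$.

\emph{The sampling law.} We finish with the averaging argument of \cite{EHKV}. Repeat the construction at every node, with independent uniform signs. Add one loop labelled by the identity, and connect the nodes by edges labelled by the zero matrix. In both cases the total number of tests is $T=\Omega(n|V|\min\{n,\varepsilon^{-\alpha}\})$. Give each test probability $8\eta/T$. Put the remaining mass on a fixed scenario of the identity loop.

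If $N\le T/(16\eta)$, each test is absent from the sample with probability at least $1/2$. Given that it is absent, its sign is independent of $\hat P$, so it is violated at rate $1+\varepsilon$ with probability at least $1/2$. The fraction of violated tests thus has mean at least $1/4$. As it is at most one, it exceeds $1/8$ with probability at least $1/7$, and then $\Viol(\hat P,1+\varepsilon)>\eta$. Some fixed choice of signs achieves this probability.
\end{proof}

For observations, Theorems~\ref{thm:obs} and~\ref{thm:lower} match in $n$, $|V|$, $\varepsilon$ and $\eta$, up to logarithmic factors. For edge scenarios, the bounds match in the same sense when $\varepsilon$ is fixed. At $\varepsilon=0$, both models need order $n^2|V|/\eta$ samples, so the margin cannot be dropped.

\section{\textsc{Examples}}
\label{examples}

The examples are analytical; we report no numerical experiments.

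\begin{exmp}[Ill-conditioning]
\label{ex:shift}
Suppose that one self-loop carries the stable matrix given by $Ae_i=2e_{i+1}$ for $i<n$ and $Ae_n=0$. Rate one forces $P_{ii}\ge4P_{i+1,i+1}$, hence $C\ge4^{n-1}$. For any family containing this mode, a sample bound proportional to $n\ln C$ is at least quadratic in $n$. The bounds of Theorem~\ref{thm:obs} and Theorem~\ref{thm:lmi}(b) are unaffected.
\end{exmp}

\begin{exmp}[Nonlinear systems and sums of squares]
Let $\phi$ be a fixed feature map into $\mathbb{R}^p$. Consider the functions $\phi(x)^TP_u\phi(x)$ and i.i.d.\ transitions of any hybrid system. Theorem~\ref{thm:obs} applies to $((\phi(x),u),(\phi(y),v))$ with $d=p|V|$. For the monomials of a fixed degree $q$, as in \cite{Rub}, $\tilde O(|V|n^q/(\varepsilon^2\eta))$ samples suffice. The Lyapunov polynomials have order $|V|n^{2q}$ coefficients.
\end{exmp}

\begin{exmp}[Feedback design]
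Sample plants $(A,B)$ with $n$ states and $p$ inputs. Use a single block of size $n+p$, and impose
\begin{equation*}
\begin{pmatrix}A&B\end{pmatrix}P\begin{pmatrix}A&B\end{pmatrix}^T\preceq\gamma^2Q,
\qquad P=\begin{pmatrix}Q&Y^T\\Y&R\end{pmatrix}.
\end{equation*}
Testing this inequality against all vectors writes it as a scenario. With $K=YQ^{-1}$, a Schur complement shows that it implies $(A+BK)Q(A+BK)^T\preceq\gamma^2Q$. For finite $C$, Theorem~\ref{thm:lmi}(a) thus gives one gain that achieves rate $(1+\varepsilon)\gamma^*(\omega_N)$ under arbitrary switching within a set of plants of probability $1-\eta$. At fixed confidence, it uses $\tilde O((n+p)/(\varepsilon^2\eta))$ plants, times a power of $\ln(3+\ln C)$.
\end{exmp}

\section{\textsc{Conclusion}}

With a multiplicative margin on the rate, the number of samples needed for a chance-constrained quadratic Lyapunov certificate is governed by the size of the Lyapunov matrices rather than by their number of entries. For observations, we determined this number up to logarithmic factors, and the program of \cite{BWJ} attains it without modification. For sampled matrix inequalities, a short sequence of projections gives a nearly linear bound.

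We have not optimized the constants, and the gain over classical scenario bounds appears only when $n$ is large compared with $\varepsilon^{-2}$ and the logarithmic factors. Two questions remain open. For edge scenarios, the optimal dependence on the margin lies between $\varepsilon^{-1}$ and $\varepsilon^{-2}$. For general convex constraints, we do not know whether any dependence on $C$ is necessary.

\appendix
\subsection{Proof of Lemma~\ref{lem:cap}}

Diagonal rescalings are a classical way to compare norms of matrix sets (see \cite{Boc}). Here we truncate the large gaps of a rescaling, and we use a Schur multiplier to lose only the factor $1+b$.

\begin{proof}
Divide the matrices by $\mu$, so that $\mu=1$, and take $P\in\K(\omega,1)$. Regard $(u,v,A)$ as the $d\times d$ matrix whose only nonzero block is $A$, in position $(v,u)$. We still call it $A$. Its constraint is then $A^TPA\preceq\gamma^2P$.

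After a change of basis in each block, $X=I$ and $P=W^2$, with $W$ positive and diagonal. Number the coordinates so that its entries satisfy $w_1\ge\dots\ge w_d$. Every $A$ in $\omega$ satisfies
\begin{equation*}
\|A\|\le2,\qquad\|WAW^{-1}\|\le1 .
\end{equation*}
Put $R=2d/b$. Define a diagonal matrix $W'$ by $w'_1=1$ and
\begin{equation*}
w'_i/w'_{i+1}=\min\{w_i/w_{i+1},\,R\}.
\end{equation*}
Then $X'=W'^2$ belongs to $\Sym$, and $R^{-2d}I\preceq X'\preceq I$. The numbers $\tau_i=\ln(w_i/w'_i)$ are nonincreasing in $i$.

Fix $A$, and put $B=WAW^{-1}$ and $B'=W'AW'^{-1}$. Thus $B'_{ij}=e^{\tau_j-\tau_i}B_{ij}$. Define $\tilde B_{ij}=e^{-|\tau_i-\tau_j|}B_{ij}$. The function $e^{-|t|}$ is the characteristic function of a standard Cauchy variable $z$. Hence $\tilde B$ is the mean of $U_zBU_z^*$, where $U_z$ is the unitary diagonal matrix with entries $e^{\mathrm{i}z\tau_j}$. It follows that $\|\tilde B\|\le1$.

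If $\tau_i\ge\tau_j$, then $B'_{ij}=\tilde B_{ij}$. If $\tau_i<\tau_j$, then $i>j$ and some gap between $j$ and $i$ was truncated. So $w'_i/w'_j\le1/R$, and
\begin{equation*}
|B'_{ij}-\tilde B_{ij}|=(1-e^{-2(\tau_j-\tau_i)})|B'_{ij}|\le2/R .
\end{equation*}
Therefore $\|B'\|\le1+2d/R=1+b$. This holds for every $A$ in $\omega$, so $X'\in\K(\omega,1+b)$.
\end{proof}

\end{document}
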